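# A Short Proof of Mean-Square Ultimate Boundedness for a Neural Network Stochastic-Filter-based Attitude Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashim and Vamvoudakis coupled a neural network (NN) stochastic attitude filter on $\mathbb{SO}(3)$ with a tracking controller. Their main theorem states that all closed-loop errors are semi-globally uniformly ultimately bounded (SGUUB). This paper gives a short proof in the original continuous-time setting: exact vector measurements, constant gyro bias, white or bounded gyro noise, and bounded disturbance and reference rate. The proof has two parts. Firstly, each NN weight obeys a stable scalar equation with a bounded input. Secondly, a single quadratic energy bounds the velocity error and the disturbance estimate. The resulting mean-square bound holds for all positive gains and all initial states. The attitude errors are bounded by compactness alone, and examples show that the hypotheses allow no smaller bound in general. A separate estimate, not needed for the theorem, treats small uncertainties for as long as the attitude errors stay away from half-turns.

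## I. Introduction

Satellites and aerial robots must follow a prescribed orientation using sensors that are biased and noisy. Nonlinear filters on the Special Orthogonal Group $\mathbb{SO}(3)$ estimate this orientation directly from vector and gyro measurements. Deterministic [1], [2], stochastic [3], and NN-based [4] designs are available. When a filter feeds a controller, the stability of the interconnection needs its own proof.

Hashim and Vamvoudakis [5] proposed such an interconnection. Their Theorem 1 states that the filter errors are SGUUB in mean square. Their main result, Theorem 2, states that all six error signals of the closed loop are SGUUB. To our knowledge, theirs is the only earlier proof. It has three drawbacks:

1. It needs an NN approximation step, two Lyapunov functions, and seven comparison matrices.
2. It imposes gain inequalities that are absent from the statement.
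3. It uses a lower bound [5, Lemma 2] that fails at half-turns (see Section VI).

The present proof leaves the attitudes out of the Lyapunov function. They lie in a compact group, so every attitude feedback term is a bounded input. Only the weights, the angular velocity, and the disturbance estimate can grow, and each of them is damped.

The tools are classical. The damping of the weights is the $\sigma$-modification of Ioannou and Kokotović [6]. Cancelling skew-symmetric terms in an energy is standard in mechanical control [7], [8], and Espíndola and Tang [9] use it for a closely related deterministic controller. The stopping argument is Khasminskii's [10].

The contributions are:

1. A pathwise proof of the filter theorem that uses no Lyapunov function and no approximation property of the NN.
2. A proof of the main theorem from one energy identity, under the original assumptions, for all positive gains and all initial states.
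3. Examples showing that the attitude bound cannot be lowered in general, and a supplementary small-error estimate away from half-turns.

The paper has seven Sections. Section II fixes notation, and Section III states the model. Sections IV and V contain the complete proofs for the filter and the closed loop. Section VI discusses the attitude bound, and Section VII concludes.

## II. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix, or the Euclidean norm of all entries of a tuple. The extreme eigenvalues of a symmetric matrix $A$ are $\underline\lambda(A)$ and $\overline\lambda(A)$. The skew-symmetric matrix $[v]_\times$ is defined by $[v]_\times w=v\times w$. The map $\boldsymbol\Upsilon$ is defined by $[\boldsymbol\Upsilon(A)]_\times=\frac12(A-A^\top)$. For $R\in\mathbb{SO}(3)$, let

$$\|R\|_{\rm I}=\tfrac14{\rm Tr}\{\mathbf I_3-R\}\in[0,1].$$

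The value $1$ is attained exactly at half-turns.

Two textbook facts are used [11, Chs. II and V]. The first is Itô's formula, and $\mathcal LV$ denotes the drift it assigns to $V$. The second is local existence. An Itô equation whose coefficients are progressively measurable, locally bounded, and locally Lipschitz in the state has a unique strong solution up to an explosion time $\zeta$. If $\zeta<\infty$, the state is unbounded on $[0,\zeta)$.

## III. Problem Formulation

### A. Attitude Dynamics and Measurements

The attitude $R\in\mathbb{SO}(3)$ and the angular velocity $\Omega$ obey

$$\dot R=R[\Omega]_\times,\qquad J\dot\Omega=[J\Omega]_\times\Omega+\mathcal T+d,\tag{1}$$

where $J=J^\top>0$ is the inertia matrix, $\mathcal T$ is the torque, and $d$ is a disturbance. As in the stability analysis of [5], the measurements are

$$y_i=R^\top r_i\quad(i=1,\dots,N),\qquad \Omega_m=\Omega+W_b+n.\tag{2}$$

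Here the $r_i$ are fixed unit vectors, $W_b$ is a constant bias, and $n$ is noise. The $i$th vector has a weight $s_i\ge0$, and $s=\sum_i s_i$.

### B. Stochastic Reformulation

In [5], the noise is treated as white in some steps and as bounded in others. Both readings are covered by

$$n\,dt=\nu\,dt+\mathcal Q\circ d\beta,\tag{3}$$

where $\beta$ is a standard Brownian motion in $\mathbb R^3$, $\mathcal Q$ is a constant matrix, and $\nu$ is progressively measurable with $\|\nu\|\le\bar\nu$. The integral is taken in the Stratonovich sense so that the attitude estimate remains a rotation, as [5] requires.

**Definition 1.** An error signal $\xi$ is *SGUUB in mean square* if, for every compact set of initial states, there are $c,T<\infty$ such that every solution starting in that set satisfies $\mathbb E\|\xi(t)\|^2\le c$ for all $t\ge T$.

By the Cauchy–Schwarz inequality, this implies the first-moment property in [5, Definition 1]. The initial time is taken to be zero. The same constants work for any initial time.

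## IV. Neural Network-based Stochastic Filter

### A. Direct Measurement Setup

Let $\hat R$ be the attitude estimate, with $\hat R(0)\in\mathbb{SO}(3)$, and put $\hat y_i=\hat R^\top r_i$. Define

$$p_o=\tfrac18\sum_i s_i\|y_i-\hat y_i\|^2,\qquad \boldsymbol\Upsilon_o=\tfrac12\sum_i s_i\,\hat y_i\times y_i,\qquad \Psi_j=(p_o+j)e^{p_o}\quad(j=1,2).\tag{4}$$

The quantity $p_o$ is written $\|M_y\tilde R_o\|_{\rm I}$ in [5]. The activation $\varphi:\mathbb R^3\to\mathbb R^q$ may be any locally Lipschitz map, which includes the hyperbolic tangent network of [5]. We abbreviate $\varphi(\boldsymbol\Upsilon_o)$ to $\varphi$.

### B. The Filter and Its Errors

The filter of [5] is

$$\begin{cases}
\dot{\hat R}=\hat R[\Omega_m-\hat W_b-C]_\times\\
C=\Big(\Gamma_b^\top+\frac{\Psi_2}{4\Psi_1}(\Gamma_b^\top\Gamma_b)^{-1}\Gamma_b^\top\hat W_\sigma\Big)\varphi\\
\dot{\hat W}_b=\gamma_b(\Psi_1\Gamma_b^\top\varphi-k_{ob}\hat W_b)\\
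\dot{\hat W}_\sigma=\frac{\Psi_2}{4}\Gamma_\sigma\varphi\varphi^\top-k_{o\sigma}\Gamma_\sigma\hat W_\sigma.
\end{cases}\tag{5}$$

Here $\gamma_b,k_{ob},k_{o\sigma}>0$, the matrix $\Gamma_b\in\mathbb R^{q\times3}$ has rank three, and $\Gamma_\sigma\in\mathbb R^{q\times q}$ is positive diagonal. The third line is printed in [5] with $\Gamma_b\varphi$, which is defined only for $q=3$. The proofs of Theorems 1 and 2 apply equally to that version.

The errors are $\tilde R_o=R^\top\hat R$, $\tilde W_b=W_b-\hat W_b$, and $\tilde W_\sigma=\overline W_\sigma-\hat W_\sigma$. The ideal weight $\overline W_\sigma$ may be any constant matrix. Write $W=(W_b,\overline W_\sigma)$, $\hat W=(\hat W_b,\hat W_\sigma)$, and $\tilde W=W-\hat W$.

**Theorem 1.** *Let $\dot R=R[\Omega]_\times$ with $\Omega$ continuous and adapted, and drive the filter (5) by the measurements (2), (3). There are constants $a,G>0$, independent of $\Omega$, the noise, and the initial state, with the following property. Almost surely, for as long as $\Omega$ is defined, the filter solution exists and satisfies*

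$$\|\tilde R_o(t)\|_{\rm I}\le1,\qquad \|\tilde W(t)\|\le e^{-at}\|\tilde W(0)\|+G.\tag{6}$$

*In particular, if $\Omega$ is defined for all $t\ge0$, then $(\|\tilde R_o\|_{\rm I},\tilde W_b,\tilde W_\sigma)$ is SGUUB in mean square.*

*Proof.* Since $[\cdot]_\times$ is skew-symmetric, the Stratonovich chain rule gives $d(RR^\top)=d(\hat R\hat R^\top)=0$. Hence $R$ and $\hat R$ stay in $\mathbb{SO}(3)$, which proves the first bound.

By (5), each of the $3+q^2$ entries $w$ of $\hat W$ satisfies

$$\dot w=-a_w(w-g_w).$$

The rate $a_w>0$ is either $\gamma_bk_{ob}$ or a diagonal entry of $k_{o\sigma}\Gamma_\sigma$. The input $g_w$ is an entry of $\Psi_1\Gamma_b^\top\varphi/k_{ob}$ or of $\Psi_2\varphi\varphi^\top/(4k_{o\sigma})$. These inputs are continuous functions of the unit vectors $y_i,\hat y_i$, so $|g_w|\le g$ for some constant $g>0$.

Integration gives $|w(t)|\le e^{-a_wt}|w(0)|+g$. With $a=\min_w a_w$, it follows that

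$$\|\hat W(t)\|\le e^{-at}\|\hat W(0)\|+g\sqrt{3+q^2}.\tag{7}$$

Thus the filter cannot explode, and (6) holds with $G=g\sqrt{3+q^2}+2\|W\|$. ∎

## V. Filter-based Controller for Attitude Tracking

The desired attitude $R_d\in\mathbb{SO}(3)$ satisfies $\dot R_d=R_d[\Omega_d]_\times$. With $\hat d$ denoting the disturbance estimate, the tracking errors are

$$\tilde R_c=RR_d^\top,\qquad\tilde\Omega_c=R_d^\top(\Omega_d-\Omega),\qquad\tilde d=d-\hat d.$$

**Assumption 1.** The reference rate $\Omega_d$ is a given $C^1$ function with $\|\Omega_d\|\le\gamma_\Omega$. The disturbance is progressively measurable with $\|d\|\le\bar d$.

This covers the setting of [5, Assumption 1]. The control law of [5] is

$$\begin{cases}
\boldsymbol\Upsilon_c=\sum_i s_i(R_dy_i)\times r_i\\
\mathcal T=J\dot\Omega_d-[J(\Omega_m-\hat W_b)]_\times\Omega_d-\hat d-w_c\\
w_c=k_{c1}R_d^\top\boldsymbol\Upsilon_c+k_{c2}(\Omega_m-\hat W_b-\Omega_d)\\
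\dot{\hat d}=\frac{k_d}{k_{c1}}(\Omega_m-\hat W_b-\Omega_d)-\gamma_dk_d\hat d,
\end{cases}\tag{8}$$

with $k_{c1},k_{c2},k_d,\gamma_d>0$. Collect the six errors in

$$\xi=\Big(\sqrt{\|\tilde R_o\|_{\rm I}},\ \tilde W_b,\ \tilde W_\sigma,\ \sqrt{\|\tilde R_c\|_{\rm I}},\ \tilde\Omega_c,\ \tilde d\Big).$$

**Theorem 2.** *Under Assumption 1, couple the system (1)–(3) with the filter (5) and the control law (8), using any positive gains. From every initial state, the closed loop has a unique strong solution on $[0,\infty)$. There are constants $c_1,c_2,\mu>0$, independent of the initial state, such that*

$$\mathbb E\|\xi(t)\|^2\le c_1e^{-\mu t}\|\xi(0)\|^2+c_2\qquad(t\ge0).\tag{9}$$

*In particular, $(\|\tilde R_o\|_{\rm I},\tilde W_b,\tilde W_\sigma,\|\tilde R_c\|_{\rm I},\tilde\Omega_c,\tilde d)$ is SGUUB in mean square.*

*Proof.* The closed loop has locally Lipschitz coefficients, so a unique solution exists up to an explosion time $\zeta$. Theorem 1 applies on $[0,\zeta)$.

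Put $\omega=\Omega-\Omega_d$ and $u=R_d^\top\boldsymbol\Upsilon_c$, and note that $\|u\|\le s$. Substituting $\Omega_m-\hat W_b=\Omega+\tilde W_b+n$ into (8) and (1) gives

$$\begin{aligned}
J\dot\omega&=[J\Omega]_\times\omega-\hat d-k_{c2}\omega+d-k_{c1}u+([\Omega_d]_\times J-k_{c2}\mathbf I_3)(\tilde W_b+n),\\
\tfrac{k_{c1}}{k_d}\dot{\hat d}&=\omega-\gamma_dk_{c1}\hat d+\tilde W_b+n.
\end{aligned}$$

For $x=(\omega,\hat d)\in\mathbb R^6$, this reads

$$P\,dx=\big((S-D)x+f\big)dt+B\mathcal Q\,d\beta,\tag{10}$$

where $P={\rm diag}(J,\frac{k_{c1}}{k_d}\mathbf I_3)$, $D={\rm diag}(k_{c2}\mathbf I_3,\gamma_dk_{c1}\mathbf I_3)$, and

$$S=\begin{bmatrix}[J\Omega]_\times&-\mathbf I_3\\ \mathbf I_3&0\end{bmatrix},\qquad
B=\begin{bmatrix}[\Omega_d]_\times J-k_{c2}\mathbf I_3\\ \mathbf I_3\end{bmatrix},\qquad
f=\begin{bmatrix}d-k_{c1}u\\0\end{bmatrix}+B(\tilde W_b+\nu).$$

The matrix $B$ depends only on time, so the Itô and Stratonovich forms of (10) agree. Let $b=\sup_t\|B\|<\infty$. By (6),

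$$\|f\|\le F+be^{-at}\|\tilde W(0)\|,\qquad F=\bar d+k_{c1}s+b(G+\bar\nu).$$

Take $V=x^\top Px$ and $\delta=\underline\lambda(D)$. Since $S$ is skew-symmetric, Itô's formula gives

$$\mathcal LV=-2x^\top Dx+2x^\top f+\|P^{-1/2}B\mathcal Q\|^2.\tag{11}$$

Using $2x^\top f\le\delta\|x\|^2+\|f\|^2/\delta$, one obtains

$$\mathcal LV\le-\mu V+\eta+\frac{2b^2}{\delta}e^{-2at}\|\tilde W(0)\|^2,\tag{12}$$

where $\mu=\min\{a,\delta/\overline\lambda(P)\}$ and $\eta=2F^2/\delta+b^2\|\mathcal Q\|^2/\underline\lambda(P)$.

Let $\tau_k$ be the first time that $V\ge k$. By Theorem 1, an explosion can occur only through $x$, so $\tau_k<\zeta$ whenever $\zeta<\infty$. Apply Itô's formula to $e^{\mu t}V$ up to $t\wedge\tau_k$. The stochastic integral has a bounded integrand and hence mean zero. Since $\mu\le a$, (12) yields

$$\mathbb E\big[e^{\mu(t\wedge\tau_k)}V(t\wedge\tau_k)\big]\le V(0)+\frac{2b^2}{a\delta}\|\tilde W(0)\|^2+\frac\eta\mu e^{\mu t}.\tag{13}$$

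The left side is at least $k\,\mathbb P\{\zeta\le t\}$, while the right side does not depend on $k$. Therefore $\zeta=\infty$ almost surely, and $\tau_k\to\infty$. By Fatou's lemma,

$$\mathbb EV(t)\le e^{-\mu t}\Big(V(0)+\frac{2b^2}{a\delta}\|\tilde W(0)\|^2\Big)+\frac\eta\mu.$$

Finally, both attitude errors are at most $1$ and $\|\tilde\Omega_c\|=\|\omega\|$. Hence

$$\|\xi\|^2\le2+\|\tilde W\|^2+\frac{2V}{\underline\lambda(P)}+2\bar d^{\,2},\qquad V(0)\le2\overline\lambda(P)\big(\|\xi(0)\|^2+\bar d^{\,2}\big).$$

Together with (6), these inequalities give (9). ∎

Both theorems of [5] are now proved. The restriction $\|\tilde R_o(0)\|_{\rm I}\ne1$ and the non-collinearity of the observations were not needed. In [5], $\boldsymbol\Upsilon_c$ is also identified with a quantity equal to half the sum in (8). The proof covers both normalizations, since it uses only $\|u\|\le s$.

## VI. Scope of the Attitude Bound

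Theorems 1 and 2 bound the attitude errors only by $1$. This Section shows that their hypotheses allow nothing better in general, and then gives a finer estimate under further restrictions.

### A. The Bound Cannot Be Lowered in General

Lemma 2 of [5] asserts that $\underline\lambda(\overline M)^2\|R\|_{\rm I}\le\|\boldsymbol\Upsilon(MR)\|^2$, where $\overline M={\rm Tr}\{M\}\mathbf I_3-M$. For $M=\mathbf I_3$ and $R={\rm diag}(1,-1,-1)$, this reads $4\le0$. The argument of [5] therefore does not establish a smaller bound.

For the tracking error, let $r_1,r_2,r_3$ be the coordinate vectors, $s_i=\frac12$, $J=R_d=\mathbf I_3$, and $\varphi(0)=0$. Set the bias, noise, and disturbance to zero. If $\hat R(0)=R(0)$ and $\hat W(0)=0$, then $\hat R\equiv R$ and $\hat W\equiv0$. Rotations by an angle $\theta$ about the third axis, with $\hat d=(0,0,h)$, obey

$$\ddot\theta=-k_{c1}\sin\theta-k_{c2}\dot\theta-h,\qquad \dot h=\tfrac{k_d}{k_{c1}}\dot\theta-\gamma_dk_dh.$$

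The point $(\theta,\dot\theta,h)=(\pi,0,0)$ is an equilibrium with $\|\tilde R_c\|_{\rm I}=1$.

Excluding initial half-turns does not help. The Jacobian at this equilibrium has trace $-k_{c2}-\gamma_dk_d<0$, so it has an eigenvalue with negative real part. By the stable manifold theorem, some nonconstant solution converges to the equilibrium. That solution cannot have $\theta\equiv\pi$, since this would force $h\equiv0$. Thus, for every choice of gains, some solution starts with $\|\tilde R_c\|_{\rm I}<1$ and has $\|\tilde R_c\|_{\rm I}\to1$. This reflects the topological obstruction of Bhat and Bernstein [12].

For the estimation error, run the filter alone with the same $r_i,s_i$. Take $q=3$, diagonal $\Gamma_b$, and entrywise $\varphi=\tanh$. Let $R\equiv\hat R(0)=\mathbf I_3$, $\hat W(0)=0$, $n=0$, and $W_b=(0,0,m)$. Then $\hat R$ rotates about the third axis at the rate $m-(\hat W_b+C)_3$. By (7), the subtracted term is bounded independently of $m$. For large $m$, the error $\|\tilde R_o\|_{\rm I}$ therefore equals $1$ at arbitrarily late times.

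### B. Small Errors Away from Half-Turns

Define the NN mismatch $\alpha(v)=\varphi(v)-\Gamma_b(\Gamma_b^\top\Gamma_b)^{-1}v$, and measure the uncertainties by

$$\varepsilon=\|W_b\|^2+\|\mathcal Q\|^2+\bar\nu^2+\bar d^{\,2}+\max_{\|v\|\le s/2}\big(\|\Gamma_b^\top\alpha(v)\|+\|\alpha(v)\|\,\|\varphi(v)\|\big)^2.$$

The last term can be made small. For example, it tends to zero as $\ell\to\infty$ when $\Gamma_b=\ell\mathbf I_3$ and $\varphi(v)=\tanh(v/\ell)$. Put

$$Z=\|\tilde R_o\|_{\rm I}+\|\tilde R_c\|_{\rm I}+\|\hat W\|^2+\|x\|^2.$$

**Proposition 1.** *In the setting of Theorem 2, suppose that $M_r=\sum_i s_ir_ir_i^\top$ has rank at least two. Fix $\rho\in(0,1)$, and let $\tau$ be the first time that either attitude error is at least $\rho$. There are $c,\mu'>0$, independent of the initial state and of $W_b,\mathcal Q,\nu,d,\Gamma_b,\varphi$, such that*

$$\mathbb E\big[Z(t)\mathbf 1_{\{t<\tau\}}\big]\le c\big(e^{-\mu't}Z(0)+\varepsilon\big),\qquad \mathbb P\{\tau\le t\}\le c\big(Z(0)+\varepsilon t\big).\tag{14}$$

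*If $\mathcal Q=0$ and $Z(0)+\varepsilon$ is sufficiently small, then $\tau=\infty$.*

The proof is in the Appendix.

## VII. Conclusion

The boundedness theorem of [5] follows from the compactness of $\mathbb{SO}(3)$, a scalar equation for each weight, and one quadratic energy. It holds from every initial state and for all positive gains. Boundedness does not by itself imply accurate attitude tracking, which Proposition 1 addresses under further restrictions. No claim is made about the discrete implementation, or about small attitude errors over an infinite horizon under white noise.

## Appendix: Proof of Proposition 1

This proof adapts the Lyapunov functions of [5] and is not used in Theorems 1 and 2. The letter $c$ denotes positive constants with the independence stated in the proposition.

Let $M=M^\top\ge0$ have rank at least two, so that $\overline M>0$. If $X\in\mathbb{SO}(3)$ has unit quaternion $(z_0,z)$, then $X=\mathbf I_3+2z_0[z]_\times+2[z]_\times^2$. Expanding gives

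$$\|X\|_{\rm I}=\|z\|^2,\qquad \tfrac14{\rm Tr}\{M(\mathbf I_3-X)\}=\tfrac12z^\top\overline Mz,\qquad \boldsymbol\Upsilon(MX)=z_0\overline Mz-z\times\overline Mz.$$

The last two vectors are orthogonal, which yields the known bounds [2, Lemma 1]

$$\underline\lambda(\overline M)^2\|X\|_{\rm I}(1-\|X\|_{\rm I})\le\|\boldsymbol\Upsilon(MX)\|^2\le\overline\lambda(\overline M)^2\|X\|_{\rm I}.\tag{15}$$

They apply to $\boldsymbol\Upsilon_o=\boldsymbol\Upsilon(R^\top M_rR\tilde R_o)$ and to $\boldsymbol\Upsilon_c=2\boldsymbol\Upsilon(M_r\tilde R_c)$. The trace formula shows that $p_o$ is comparable to $\|\tilde R_o\|_{\rm I}$, and that $p_c=\frac14{\rm Tr}\{M_r(\mathbf I_3-\tilde R_c)\}$ is comparable to $\|\tilde R_c\|_{\rm I}$.

*Filter.* Differentiating (4) gives $\dot p_o=\frac12\boldsymbol\Upsilon_o^\top(\tilde W_b+n-C)$ in the Stratonovich sense. Let

$$U_o=2p_oe^{p_o}+\tfrac1{2\gamma_b}\|\hat W_b\|^2+\tfrac12{\rm Tr}\{\hat W_\sigma^\top\Gamma_\sigma^{-1}\hat W_\sigma\}.$$

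The first term is smooth on $\mathbb{SO}(3)^2$, so its Itô correction is at most $c\|\mathcal Q\|^2$. With $\alpha=\alpha(\boldsymbol\Upsilon_o)$, one has $\Gamma_b^\top\varphi=\boldsymbol\Upsilon_o+\Gamma_b^\top\alpha$ and $\Gamma_b(\Gamma_b^\top\Gamma_b)^{-1}\boldsymbol\Upsilon_o=\varphi-\alpha$. Hence (5) gives

$$\begin{aligned}
\mathcal LU_o\le{}&-\Psi_1\|\boldsymbol\Upsilon_o\|^2-k_{ob}\|\hat W_b\|^2-k_{o\sigma}\|\hat W_\sigma\|^2+\Psi_1\boldsymbol\Upsilon_o^\top(W_b+\nu)\\
&+\Psi_1(\hat W_b-\boldsymbol\Upsilon_o)^\top\Gamma_b^\top\alpha+\tfrac{\Psi_2}4\alpha^\top\hat W_\sigma\varphi+c\|\mathcal Q\|^2.
\end{aligned}$$

Since $1\le\Psi_1\le\Psi_2\le c$, Young's inequality yields

$$\mathcal LU_o\le-\tfrac1c\big(\|\boldsymbol\Upsilon_o\|^2+\|\hat W\|^2\big)+c\varepsilon.\tag{16}$$

*Controller.* Direct differentiation, as in [9, Lemma 4.1], gives

$$\dot p_c=\tfrac14u^\top\omega,\qquad \dot u=u\times\Omega_d+\sum_is_i(y_i\times\omega)\times R_d^\top r_i.$$

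Use (10), (11), $\|u\|\le s$, $\|\Omega\|\le\|\omega\|+\gamma_\Omega$, and Young's inequality to obtain

$$\begin{aligned}
\mathcal L(V+8k_{c1}p_c)&\le-\delta\|x\|^2+c\big(\|\hat W\|^2+\varepsilon\big),\\
\mathcal L(u^\top J\omega)&\le-\tfrac{k_{c1}}2\|u\|^2+c\big(\|x\|^2+\|\hat W\|^2+\varepsilon\big).
\end{aligned}\tag{17}$$

*Combination.* Set $U=V+8k_{c1}p_c+\kappa_1u^\top J\omega+\kappa_2U_o$. Choose $\kappa_1>0$ small and then $\kappa_2$ large. By (15)–(17), $Z/c\le U\le cZ$ and

$$\mathcal LU\le-\tfrac1c\big(\|\boldsymbol\Upsilon_o\|^2+\|u\|^2+\|\hat W\|^2+\|x\|^2\big)+c\varepsilon.$$

Before $\tau$, the lower bound in (15) turns this into $\mathcal LU\le-\mu'U+c\varepsilon$.

Stopping $e^{\mu't}U$ at $\tau$ and localizing as in (13) proves the first bound in (14). Stopping $U$ itself gives $\mathbb EU(t\wedge\tau)\le U(0)+c\varepsilon t$. Since $U(\tau)\ge\rho/c$ when $\tau<\infty$, the second bound follows.

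If $\mathcal Q=0$, then $U\le U(0)+c\varepsilon/\mu'$ holds pathwise up to $\tau$. For small $Z(0)+\varepsilon$, this rules out $\tau<\infty$. ∎
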